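\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Personalized Federated Learning with Overlapping Known Clusters:\\ A Sharp Threshold for Loopless Local Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
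\maketitle

\begin{abstract}
Loopless local gradient descent trains personalized models by interrupting local training, at random times, with steps toward cluster averages. Its iterates never settle. We ask how much risk an individual client incurs by using the current iterate in place of the best linear unbiased predictor, when the known clusters form $r$ overlapping hierarchies. Suppose each communication moves the participants a fraction $\omega$ of the way to their average. For linear models with arbitrary designs and small local steps, the worst-case risk ratio is exactly $1+\omega r/2$ if $\omega r\le 2$. If $\omega r>2$, it has order $n^{\log_r(\omega r/2)}$ for $n$ clients in fixed dimension. Full averaging therefore costs a factor $3/2$ with one hierarchy, $2$ with two, and order $n^{0.369\ldots}$ with three. Averaging the iterates removes the threshold. We also show that the Async-L2GD algorithm of Lyu, Hanzely and Kolar, at its prescribed step size, is within $3/2$ of the optimal risk for every client.
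\end{abstract}

\section{Introduction}

The clients of a federated learning system often come with labels: they live in a city within a region, fall in an income bracket, and belong to an age group. Clients who share a label tend to need similar models. Lyu, Hanzely and Kolar \cite{lhk} exploit one such grouping by penalizing the distance from each personal model to its cluster average and to the global average. They minimize the resulting objective with Async-L2GD, a version of loopless local gradient descent (L2GD) \cite{hr} in which each cluster tosses its own coin to decide when to communicate.

Their analysis has two parts. The algorithm reaches a neighborhood of the minimizer, and the minimizer is the best linear unbiased predictor in a hierarchical linear model. These statements do not combine into a useful guarantee for the model a client actually holds. At the prescribed step size, the bound on the neighborhood can be essentially the risk of not collaborating at all (Section~\ref{sec:hlm}). The bound is also a sum over clients, so it does not say who bears the noise of the coin tosses.

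This suggests a question. \emph{Is the running iterate nearly as good as the minimizer for every client? If so, how many different groupings of the clients can be used at once before this fails?}

We answer both parts for linear models. Suppose the clusters form $r$ hierarchies of any depth, and a communication step moves each participant a fraction $\omega\in(0,1]$ toward the cluster average. The answer is governed by the number $g=\omega r/2$. If $g\le1$, the worst-case ratio between the long-run risk of a client and its optimal risk is $1+g$ in the limit of small local steps. It does not depend on the number of clients, the dimension, the penalties or the conditioning of the data. If $g>1$, the worst-case ratio grows like $n^{\log_r g}$, and shrinking the local step does not help (Theorem~\ref{thm:main}). For full averaging, $\omega=1$, the ratios are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
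\hline
Number of hierarchies & $1$ & $2$ & $r\ge3$\\ \hline
Worst-case risk ratio & $3/2$ & $2$ & $\Theta\big(n^{1-1/\log_2 r}\big)$\\ \hline
\end{tabular}
\end{center}

Thus $\omega\le 2/r$ is exactly the condition for a guarantee that is uniform in the size of the network. Beyond it, the noise made by many clusters can accumulate on one client, while the objective value shows nothing unusual. We also prove that averaging the iterates restores near-optimality for every $r$ and $\omega$ (Theorem~\ref{thm:avg}). Finally, we obtain the factor $3/2$ for Async-L2GD itself, with no change to its step size (Theorem~\ref{thm:async}).

\subsection{Related work}

The guarantees for L2GD \cite{hr} and Async-L2GD \cite{lhk} bound the total squared distance to the minimizer. They require every local loss to be strongly convex, and they exclude full averaging. Variance-reduced variants \cite{hr,hhhr,lhk} converge to the minimizer by maintaining additional state. We study the plain method, in which a client stores only its model. Our bounds are specific to quadratic losses, but they hold for each client and allow clients with little or no data.

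Statistical analyses of single-cluster personalization include the asymptotic per-client risks of \cite{ccd} and the minimax rates of \cite{yu}. Risk comparisons between an iterative method and a penalized estimator were developed for a single learner in \cite{akt,adt}; in particular, \cite{akt} shows that gradient flow is within a factor $1.69$ of ridge regression. The closest work in this line is by Jolakoski \cite{jol}, who shows that gradient flow with Poisson resetting has the ridge estimator as its stationary mean and computes the extra variance caused by resetting. Here the resets move toward averages of other fluctuating models, and resets of overlapping clusters do not commute. The threshold comes from this interaction.

Describing constant-step stochastic gradient descent by a linear equation for its stationary covariance is standard \cite{db,ddb}, and we use that method. Stationary behavior has also been studied for federated averaging \cite{mangold} and for gossip driven by fresh noise \cite{vhj}. Persistent fluctuations of randomized gossip, and their removal by time averaging, are known from opinion dynamics \cite{acfo,rfti}. To our knowledge, these works do not compare the fluctuations at a node with its optimal statistical risk, and the threshold and its exponent are new.

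\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For symmetric matrices, $\preceq$ is the positive semidefinite order and $Z^+$ is the pseudoinverse. A linear map on symmetric matrices is \emph{monotone} if it preserves $\preceq$. The second moment of a random vector $u$ is $\E[uu^T]$.

\section{Model Formulation}

Client $i\in[n]$ has an unknown parameter $\theta_i^*\in\R^d$ and observes $y_i=X_i\theta_i^*+\xi_i$. The design $X_i$ is a fixed matrix, possibly zero. The stacked noise $\xi$ is independent of $\theta^*$ and has mean zero and identity covariance; known noise variances can be absorbed into $X_i$ and $y_i$. The local loss is $f_i(\theta_i)=\frac12\|y_i-X_i\theta_i\|^2$.

A \emph{hierarchy} is a family of nonempty subsets of $[n]$, any two of which are nested or disjoint. Let the family $\cS$ of known clusters be a union of $r$ hierarchies. Given client weights $m_i>0$ and penalties $a_S>0$, consider
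\begin{equation}\label{eq:obj}
F(\theta)=\sum_{i=1}^n f_i(\theta_i)+\sum_{S\in\cS}\frac{a_S}{2}\sum_{i\in S}m_i\|\theta_i-\bar\theta_S\|^2,
\qquad
\bar\theta_S=\frac{\sum_{i\in S}m_i\theta_i}{\sum_{i\in S}m_i}.
\end{equation}
The objective of \cite{lhk}, with clusters $\cI_j$ and parameters $\gamma_i>0$ and $\alpha_j\in(0,1)$, is an instance with $r=1$. One takes $m_i=\alpha_j\gamma_i$ for $i\in\cI_j$, $a_{\cI_j}=(1-\alpha_j)/\alpha_j$ and $a_{[n]}=1$.

It is convenient to use the coordinates $x_i=\sqrt{m_i}\,\theta_i$, which leave the risk ratios of each client unchanged. Put $X=\diag(X_i/\sqrt{m_i})$. Let $P_S$ be the orthogonal projection of $\R^{nd}$ onto the vectors that vanish outside $S$ and satisfy $\sum_{i\in S}\sqrt{m_i}\,x_i=0$. Define
\[
Q=\sum_{S\in\cS}a_SP_S,\qquad D=X^TX,\qquad H=Q+D.
\]
Then $F=\frac12\|y-Xx\|^2+\frac12x^TQx$. As in \cite{lhk}, we assume that the penalty matches the variation among the clients.

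\begin{assumption}\label{ass}
The matrix $H$ is positive definite. The parameter $x^*$ has finite second moments, $\E[Qx^*]=0$, and $\Cov(Qx^*)=Q$.
\end{assumption}

The moment conditions hold if $x^*$ is a fixed vector in $\ker Q$ plus an $N(0,Q^+)$ vector. They also hold in the hierarchical linear model of \cite{lhk}; see Section~\ref{sec:hlm}. Let $\hat x=H^{-1}X^Ty$ be the minimizer of $F$, written $\hat\theta$ in the original coordinates. The next statement is the classical optimality of the mixed model equations \cite{henderson}.

\begin{proposition}\label{prop:blup}
Let $Q\succeq0$ be any matrix for which Assumption~\ref{ass} holds. The error $e=\hat x-x^*$ has second moment $H^{-1}$. If $Ky$ is a linear unbiased predictor, meaning that $KXz=z$ for all $z\in\ker Q$, then $\E[(Ky-\hat x)e^T]=0$.
\end{proposition}
\begin{proof}
We have $e=H^{-1}(X^T\xi-Qx^*)$, whose second moment is $H^{-1}(D+Q)H^{-1}=H^{-1}$. Unbiasedness gives $KX-I=(KX-I)Q^+Q$, so $Ky-x^*=(KX-I)Q^+Qx^*+K\xi$. Hence $\E[(Ky-x^*)e^T]=\big(KX-(KX-I)\big)H^{-1}=\E[ee^T]$.
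\end{proof}

So $\hat\theta$ is the best linear unbiased predictor for all clients at once. In the Gaussian model with a flat prior on $\ker Q$, it is also the posterior mean. We call its risk the \emph{optimal risk}.

\section{Algorithm and Risk Analysis}

We first express the overlap of the clusters as a matrix inequality. We then describe the algorithm, derive an exact equation for its long-run error, and state the threshold.

\subsection{Technical Preliminaries}

Let $\Pi=QQ^+$ be the projection onto the range of $Q$, and define the monotone map
\[
\Phi(Z)=\sum_{S\in\cS}a_SP_SZP_S .
\]
The matrix $\Phi(Q^+)$ describes where the averaging steps inject noise. Its trace is the same for all connected cluster structures on $n$ clients, but overlap allows it to be spread unevenly.

\begin{proposition}\label{prop:overlap}
We have $\Phi(H^{-1})\preceq\Phi(Q^+)\preceq r\Pi$ and $\tr\Phi(Q^+)=\tr\Pi\le nd$.
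\end{proposition}
\begin{proof}
See Appendix~\ref{app:overlap}.
\end{proof}

When all clusters are pairs, the trace identity is Foster's theorem on effective resistances.

\subsection{Loopless Local Gradient Descent with Overlapping Clusters}

Fix a local step size $h>0$ and an averaging fraction $\omega\in(0,1]$. Set
\[
p=\Big(1+\frac h\omega\sum_{S\in\cS}a_S\Big)^{-1},\qquad \eta=ph,\qquad p_S=\frac{\eta a_S}{\omega},
\]
so that $p+\sum_Sp_S=1$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1.} At each iteration, independently of the past, do exactly one of the following.
\begin{itemize}
\item With probability $p$, every client $i$ sets $\theta_i\leftarrow\theta_i-(h/m_i)\nabla f_i(\theta_i)$.
\item With probability $p_S$, for $S\in\cS$, every client $i\in S$ sets $\theta_i\leftarrow(1-\omega)\theta_i+\omega\bar\theta_S$.
\end{itemize}}}
\end{center}

This is stochastic gradient descent on $F$, in the coordinates $x$, with step size $\eta$. For equal weights and $\cS=\{[n]\}$ it is L2GD. For $\omega=1$ it is local gradient descent with ordinary weighted averaging at random times. Cluster $S$ communicates $ha_S/\omega$ times per local step on average, so a smaller $\omega$ means more communication.

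Throughout, \emph{the data} means $(x^*,\xi)$, and the starting point may be any square-integrable function of the data. Both Algorithm~1 and Async-L2GD have the form
\begin{equation}\label{eq:rec}
x^{t+1}=x^t-A_tx^t-U_t(Dx^t-X^Ty).
\end{equation}
The pairs $(A_t,U_t)$ are independent of the data, and are independent copies of a pair $(A,U)$ that takes finitely many values and satisfies
\begin{equation}\label{eq:cond}
A,U\succeq0,\qquad UD=DU,\qquad \E A=\eta Q,\qquad \E U=\eta I,\qquad B:=A+UD\preceq I .
\end{equation}
In Algorithm~1, $(A,U)$ equals $(0,hI)$ with probability $p$ and $(\omega P_S,0)$ with probability $p_S$. Thus \eqref{eq:cond} holds whenever $h\|D\|\le1$.

\begin{proposition}[Stationary Error]\label{prop:stat}
Let $Q\succeq0$, and suppose that Assumption~\ref{ass} and \eqref{eq:cond} hold. Define
\[
\cT(Z)=\E[(I-B)Z(I-B)],\qquad V=\E\big[AQ^+A+UDU-BH^{-1}B\big].
\]
\begin{enumerate}
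\item The map $\id-\cT$ has a monotone inverse, and $(\id-\cT)(I)\succeq\eta H$.
\item The recursion \eqref{eq:rec} has a solution $\tilde x^t$ that is stationary given the data, with conditional mean $\hat x$. Every solution satisfies $\E\|x^t-\tilde x^t\|^2\le(1-\eta\lambda_{\min}(H))^t\,\E\|x^0-\tilde x^0\|^2$.
\item The second moment of $\tilde x^t-\hat x$ is $C=(\id-\cT)^{-1}(V)$, and that of $\tilde x^t-x^*$ is $H^{-1}+C$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\subsection{Risk Analysis}

The long-run risk ratio of client $i$ is
\[
\rho_i=\lim_{t\to\infty}\frac{\E\|\theta_i^t-\theta_i^*\|^2}{\E\|\hat\theta_i-\theta_i^*\|^2}.
\]
For $\delta\in(0,1]$, let $\rho=\rho(n,d,r,\omega,\delta)$ be the supremum of $\rho_i$ for Algorithm~1. The supremum runs over all clients, all unions of $r$ hierarchies on $[n]$, all weights, penalties and designs under Assumption~\ref{ass}, and all step sizes with $h\|H\|\le\delta$.

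\begin{theorem}[Sharp Threshold]\label{thm:main}
Let $g=\omega r/2$ and $n\ge r+1$.
\begin{enumerate}
\item If $g\le1$, then $\;1+g\le\rho\le1+g+\delta$.
\item If $g>1$, then $\;1+g^{-2}\,n^{\log_rg}\le\rho\le1+4g\,(nd)^{\log_rg}$.
\end{enumerate}
The upper bounds hold in matrix form: $H^{-1}+C$ is at most the stated factor times $H^{-1}$. In the second upper bound, $nd$ may be replaced by $r\kappa$, where $\kappa$ is the ratio of the largest and smallest positive eigenvalues of $Q$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The matrix form covers prediction at any covariate vector and any contrast between clients. The lower bounds hold for every $\delta>0$, so the loss is due to the communication steps.

The number $g$ has a simple meaning in the proof. An averaging step removes some disagreement, but because it occurs at a random time, it creates a new fluctuation. Removing that fluctuation creates another, and so on. The total size of each generation is at most $\omega/2$ times that of the previous one, so the algorithm is always stable. However, $r$ overlapping hierarchies can deliver $r$ streams of fluctuations to the same client. The noise at a single client can therefore be multiplied by $g$ in each generation, for about $\log_rn$ generations.

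The objective value does not reveal this accumulation. Taking traces in Proposition~\ref{prop:stat} and using Proposition~\ref{prop:overlap} gives $\eta\tr(HC)\le\tr V\le\eta(\omega+\delta)nd$. Hence, for every $r$, the long-run value of $\E[F(\theta^t)-F(\hat\theta)]$ is at most $(\omega+\delta)nd/2$. For comparison, $\E[F(\theta^*)-F(\hat\theta)]=nd/2$.

The extremal instances use unequal weights, but the location of the threshold does not depend on them.

\begin{corollary}\label{cor:equal}
If $\omega r>2$, there are $c,c'>0$, depending only on $r$ and $\omega$, such that the supremum defining $\rho$ is at least $c'n^{c}$ even when restricted to $m_1=\dots=m_n=1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:equal}.
\end{proof}

\section{Loopless Local Gradient Descent with Iterate Averaging}

Above the threshold, a client can protect itself by keeping a running average of its own iterates, in the manner of \cite{pj}. The window needed does not depend on the conditioning of the data.

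\begin{theorem}\label{thm:avg}
Run Algorithm~1 under Assumption~\ref{ass}, with $h\|D\|\le1$ and any $r$ and $\omega$. Let $q$ be the smallest positive eigenvalue of $Q$, and put $R=\eta qT/\omega$. Then the second moment of $T^{-1}\sum_{t=1}^T\tilde x^t-x^*$ is at most
\[
\Big(1+2\max\Big\{\frac rR,\frac1{pT}\Big\}\Big)H^{-1}.
\]
If $[n]\in\cS$, then $R\ge p_{[n]}T$, the expected number of global averaging steps in the window.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

After burn-in, a window containing on average $2r/\epsilon$ global steps and $2/\epsilon$ local steps thus brings every client within a factor $1+\epsilon$ of its optimal risk.

\section{Case Study: Async-L2GD in the Hierarchical Linear Model}\label{sec:hlm}

We return to the setting of \cite{lhk}. The clients are partitioned into clusters $\cI_1,\dots,\cI_k$. The cluster centers are drawn independently from $N(\bar\theta^*,\lambda^{-1}I_d)$. Given the centers, the parameters in $\cI_j$ are independent and Gaussian around their center, with covariance $\gamma_j^{-1}I_d$. The matching tuning is $\alpha_j=\lambda/(\lambda+\gamma_j|\cI_j|)$.

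In this section $x=\theta$ and $X=\diag(X_i)$, and $P_j$ is the unweighted centering projection on $\cI_j$. Put $\Psi_j=(1-\alpha_j)\gamma_jP_j$, and define the symmetric matrix $\Psi_0$ by
\[
\theta^T\Psi_0\theta=\min_{w\in\R^d}\sum_{j=1}^k\alpha_j\gamma_j\sum_{i\in\cI_j}\|\theta_i-w\|^2 .
\]
The Hessian of the penalty in \cite{lhk} is $Q=\Psi_0+\sum_{j=1}^k\Psi_j$.

Async-L2GD has communication probabilities $p_0\in(0,1)$ and $p_1,\dots,p_k\in[0,1)$. Write $\pi_j=p_0+2(1-p_0)p_j$. With the recommended fractions $\tau_j=p_0/\pi_j$, the algorithm is the following case of \eqref{eq:rec}.
\begin{itemize}
\item With probability $p_0$, we have $A=(\eta/p_0)\Psi_0+\sum_{j=1}^k(\eta/\pi_j)\Psi_j$ and $U=0$.
\item Otherwise the clusters act independently. With probability $p_j$, cluster $j$ contributes $(2\eta/\pi_j)\Psi_j$ to $A$, and $U$ vanishes on $\cI_j$. With probability $1-p_j$, it contributes nothing to $A$, and $U$ acts on $\cI_j$ as the scalar $\eta/((1-p_0)(1-p_j))$.
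\end{itemize}
The step size prescribed in \cite{lhk} is $\eta=1/(2\cL)$, where $L\ge\|D\|$ and
\[
\cL=\max_{j\in[k]}\max\Big\{\frac{2\alpha_j\gamma_j}{p_0},\ \frac{2(1-\alpha_j)\gamma_j}{\pi_j},\ \frac{L}{(1-p_0)(1-p_j)}\Big\}.
\]

\begin{theorem}\label{thm:async}
Suppose $\sum_iX_i^TX_i$ is invertible and $\eta\cL\le1$. Then Assumption~\ref{ass} holds, and the iterates of Async-L2GD satisfy
\[
\lim_{t\to\infty}\E\big[(\theta^t-\theta^*)(\theta^t-\theta^*)^T\big]\preceq(1+\eta\cL)\,\E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^T\big].
\]
In particular, $\rho_i\le3/2$ for every client when $\eta=1/(2\cL)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:async}.
\end{proof}

To compare with the earlier guarantee, take a single cluster with penalty $\gamma$, $\alpha_1=1$, $p_1=0$ and $X_i^TX_i=\mu I_d$. The prescribed parameters are $p_0=2\gamma/(2\gamma+\mu)$ and $\eta=1/(4\gamma+2\mu)$. The residual term in the convergence theorem of \cite[Section 3.3]{lhk} then equals $\mu^{-1}(\gamma^{-1}+\mu^{-1})\|Q\hat\theta\|^2$. Since
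\[
\E\|Q\hat\theta\|^2=\tr(Q-QH^{-1}Q)=(n-1)d\,\frac{\gamma\mu}{\gamma+\mu},
\]
that term has mean $(n-1)d/\mu$. This is essentially $nd/\mu$, the total risk of purely local training. Theorem~\ref{thm:async} bounds the total risk by
\[
\frac32\Big(\frac{(n-1)d}{\gamma+\mu}+\frac d\mu\Big),
\]
which is smaller by a factor of order $\min\{n,\gamma/\mu\}$ when $\gamma\gg\mu$.

\section{Conclusions and Future Directions}

In linear models, the running iterate of loopless local gradient descent is within a constant factor of optimal for every client, uniformly over networks, exactly when $\omega r\le2$. Full averaging supports two overlapping hierarchies, and the half step recommended in \cite{hr} supports four. Beyond the threshold the loss is polynomial in $n$, with the exponent given in Theorem~\ref{thm:main}.

The results concern mean squared error after a burn-in whose length depends on $\lambda_{\min}(H)$, and they assume correctly tuned penalties. For $r\ge2$, the prior that matches \eqref{eq:obj} is a Gaussian Markov field, which differs from an additive crossed random effects model. Above the threshold our bounds match in $n$ but not in $d$. The dependence on $d$, and the extension to generalized linear models, remain open.

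\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

If $Z\succeq0$ and $u$ lies in the range of $Z$, then $u^TZ^+u=\sup_z(2u^Tz-z^TZz)$. Consequently,
\begin{equation}\label{eq:pinv}
a_SP_S\preceq Z\preceq Z'\quad\Longrightarrow\quad P_S(Z')^+P_S\preceq P_SZ^+P_S .
\end{equation}
Taking $Z=Q$ and $Z'=H$ and summing over $S$ gives $\Phi(H^{-1})\preceq\Phi(Q^+)$.

Split $\cS$ into disjoint hierarchies $\cS_1,\dots,\cS_r$, and let $Q_b=\sum_{S\in\cS_b}a_SP_S$. The projections of nested clusters have nested ranges, and those of disjoint clusters have orthogonal ranges. So the projections within $\cS_b$ commute with each other, and hence with $Q_b^+$. By \eqref{eq:pinv} with $Z=Q_b$ and $Z'=Q$,
\[
\sum_{S\in\cS_b}a_SP_SQ^+P_S\preceq\sum_{S\in\cS_b}a_SP_SQ_b^+P_S=Q_bQ_b^+\preceq\Pi .
\]
Summing over $b$ gives $\Phi(Q^+)\preceq r\Pi$. Finally, $\tr\Phi(Z)=\tr(QZ)$ for every $Z$, which gives the trace identity. \qed

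\subsection{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

Since $0\preceq B\preceq I$ and $\E B=\eta H$, we have $\cT(I)=\E(I-B)^2\preceq I-\eta H$. Thus, for $Z\succeq0$,
\begin{equation}\label{eq:contract}
\tr\cT(Z)=\tr\big(Z\,\cT(I)\big)\le(1-\eta\lambda_{\min}(H))\tr Z .
\end{equation}
The map $\cT$ is monotone, so $\sum_{j\ge0}\cT^j$ converges to a monotone inverse of $\id-\cT$. This proves the first part.

The difference $u^t=x^t-\hat x$ satisfies
\[
u^{t+1}=(I-B_t)u^t-v_t,\qquad v_t=A_t\hat x+U_t(D\hat x-X^Ty).
\]
Given the data, $v_t$ has mean $\eta(H\hat x-X^Ty)=0$. We claim that its second moment is $V$. Because $A\succeq0$ and $\E A=\eta Q$, every value of $A$ vanishes on $\ker Q$, so $A=AQ^+Q$. Dropping the time index,
\[
v=Be+z,\qquad z=AQ^+(Qx^*)-UX^T\xi,\qquad e=H^{-1}(X^T\xi-Qx^*).
\]
For a fixed value of $(A,U)$, Assumption~\ref{ass} gives
\[
\E[zz^T]=AQ^+A+UDU,\qquad \E[ze^T]=-(A+UD)H^{-1}=-BH^{-1},\qquad \E[ee^T]=H^{-1}.
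\]
Expanding $vv^T$ and averaging over $(A,U)$ proves the claim.

Extend the sequence $(A_t,U_t)$ to all integers $t$, and set
\[
\tilde u^t=-\sum_{s<t}(I-B_{t-1})\cdots(I-B_{s+1})\,v_s,\qquad \tilde x^t=\hat x+\tilde u^t .
\]
For $s<s'$, the pair $(A_s,U_s)$ enters term $s$ only through $v_s$, and does not enter term $s'$. Given the data, the terms therefore have mean zero and are uncorrelated. Term $s$ has second moment $\cT^{t-1-s}(V)$. The series thus converges in $L^2$ to a stationary solution with second moment $C$. As $e$ is a function of the data, $\tilde x^t-x^*=e+\tilde u^t$ has second moment $H^{-1}+C$. Lastly, $x^{t+1}-\tilde x^{t+1}=(I-B_t)(x^t-\tilde x^t)$, and \eqref{eq:contract} gives the rate of convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

Define
\[
\cM(Z)=HZ+ZH-\omega\Phi(Z),\qquad N=\omega\Phi(Q^+-H^{-1}).
\]
By Proposition~\ref{prop:overlap}, $0\preceq N\preceq\omega r\Pi$ and $\tr N\le\omega nd$. For Algorithm~1 we have $\E[AZA]=\eta\omega\Phi(Z)$ and $\E[BZB]=\eta\omega\Phi(Z)+\eta hDZD$. Hence
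\begin{equation}\label{eq:TV}
(\id-\cT)(Z)=\eta\big(\cM(Z)-hDZD\big),\qquad V=\eta\big(N+hD-hDH^{-1}D\big).
\end{equation}

\paragraph{Step 1: inverting $\cM$.}
The monotone map $\cG(Z)=\int_0^\infty e^{-sH}Ze^{-sH}\,ds$ is the inverse of $Z\mapsto HZ+ZH$. In particular, $\cG(I)=H^{-1}/2$ and $\cG(H)=I/2$. Let $\cK=\omega\,\Phi\circ\cG$, so that $\cM\circ\cG=\id-\cK$. The map $\cK$ is monotone, and for $Z\succeq0$,
\begin{equation}\label{eq:Ktrace}
\tr\cK(Z)=\omega\tr\big(Q\,\cG(Z)\big)\le\omega\tr\big(H\,\cG(Z)\big)=\frac\omega2\tr Z .
\end{equation}
Therefore $\cM^{-1}=\cG\circ\sum_{j\ge0}\cK^j$ exists and is monotone. Put $C_0=\cM^{-1}(N)$. We also record that
\begin{equation}\label{eq:Korder}
\cK(I)=\frac\omega2\Phi(H^{-1})\preceq gI,\qquad \cK(Q)\preceq\cK(H)=\frac\omega2Q .
\end{equation}

\paragraph{Step 2: the case $g\le1$.}
Since $\omega\Phi(Q^+)\preceq2gI$,
\[
\cM(gH^{-1})-N=\big(2gI-\omega\Phi(Q^+)\big)+(1-g)\,\omega\Phi(H^{-1})\succeq0 .
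\]
Applying $\cM^{-1}$ gives $C_0\preceq gH^{-1}$.

\paragraph{Step 3: the case $g>1$.}
Here $r\ge3$. If $Q=0$ then $C_0=0$, so assume $Q\ne0$. Let $n_*=\min\{nd,r\kappa\}$ and $J=\lceil\log_rn_*\rceil\ge1$. We have $N\preceq2gI-2\cK(I)$, and $0\preceq\cK^j(I)\preceq g^jI$ by \eqref{eq:Korder}. Thus
\[
\sum_{j=0}^{J-1}\cK^j(N)\preceq2gI+2(g-1)\sum_{j=1}^{J-1}\cK^j(I)-2\cK^J(I)\preceq2g^JI .
\]
For the remaining terms, \eqref{eq:Ktrace} gives $\|\cK^j(N)\|\le\omega nd\,(\omega/2)^j$. If $q$ is the smallest positive eigenvalue of $Q$, then $N\preceq(\omega r/q)Q$, so \eqref{eq:Korder} also gives $\|\cK^j(N)\|\le\omega r\kappa\,(\omega/2)^j$. Using $n_*\le r^J$ and $\omega\le1$, we obtain
\[
\sum_{j\ge J}\|\cK^j(N)\|\le\frac{\omega}{1-\omega/2}\,r^J\Big(\frac\omega2\Big)^J\le2g^J .
\]
Therefore $C_0\preceq\cG(4g^JI)=2g^JH^{-1}$.

\paragraph{Step 4: the effect of the local step.}
Suppose $C_0\preceq cH^{-1}$, and let $\bar c=\max\{1,c\}$. Since $D\preceq H$, we have $DH^{-1}D\preceq D$. By \eqref{eq:TV} and the first part of Proposition~\ref{prop:stat},
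\[
(\id-\cT)(C-C_0)=\eta h\big(D+D(C_0-H^{-1})D\big)\preceq\eta h\bar c\,D\preceq(\id-\cT)(h\bar c\,I).
\]
As $hI\preceq\delta H^{-1}$, it follows that $C\preceq(c+\delta\bar c)H^{-1}$. For $g\le1$ this reads $C\preceq(g+\delta)H^{-1}$. For $g>1$ it gives $C\preceq4g^JH^{-1}\preceq4g\,n_*^{\log_rg}H^{-1}$. Taking the trace of the $i$-th diagonal block of $H^{-1}+C$ bounds $\rho_i$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

We prove that for every $\ell\ge1$,
\begin{equation}\label{eq:lb}
n\ge1+r+\dots+r^\ell\quad\Longrightarrow\quad\rho\ge1+g^\ell .
\end{equation}
The first lower bound is the case $\ell=1$. For the second, take the largest admissible $\ell$. Then $n\le r^{\ell+2}$, so $g^\ell\ge g^{-2}n^{\log_rg}$.

It suffices to treat $d=1$, because tensoring all matrices with $I_d$ leaves the ratios unchanged. We may also assume equality in the hypothesis of \eqref{eq:lb}, since extra clients can be given $X_i=1$ and placed in no cluster. We work in the original coordinates $\theta$.

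\paragraph{The instance.}
The clients are the words $v$ of length $|v|\le\ell$ over the alphabet $[r]$. They form a complete $r$-ary tree whose root $o$ is the empty word. A nonempty word ending in the letter $b$ can be written uniquely as $v=ub^k$, where $k\ge1$ and $u$ does not end in $b$. Assign to it the cluster
\[
S_v=\{u,\,ub,\,\dots,\,ub^k\}.
\]
For fixed $b$, two such clusters are nested if they have the same $u$, and disjoint otherwise. So the clusters form $r$ hierarchies. The clusters containing $v$ are $S_v$, if $v\neq o$, and the clusters $S_{vb^k}$ with $b\in[r]$ and $1\le k\le\ell-|v|$.

Fix $\eps\in(0,1)$ and $\beta>0$, and set
\[
m_v=\eps^{-|v|},\qquad a_{S_v}=\eps^{2|v|},\qquad
X_v=\begin{cases}\sqrt\beta&\text{if $v$ is the root or a leaf,}\\0&\text{otherwise.}\end{cases}
\]
The client $v$ carries at least a fraction $1-\eps$ of the weight of $S_v$. Let $W$ be the Hessian of the penalty in the coordinates $\theta$. It is the Laplacian of a connected weighted graph, so $H\succ0$. Draw $x^*\sim N(0,Q^+)$. Then Assumption~\ref{ass} holds, and $W\theta^*$ has mean zero and covariance $W$.

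We let $\beta\to\infty$ with $\eps$ fixed, choosing for each $\beta$ any $h$ with $h\|H\|\le\delta$. Let $\theta$ be the stationary iterate at a fixed time, and define
\[
\vartheta_v=\theta_v-\theta_o^*,\qquad s_v=\E\vartheta_v^2,\qquad \sigma_j=\min_{|v|=j}s_v .
\]
For $S\ni v$, let $\vartheta_v^S=(1-\omega)\vartheta_v+\omega\bar\vartheta_S$ be the value after cluster $S$ communicates.

\paragraph{Step 1: cross moments are nonnegative.}
Let $W'$ be $W$ with the row and column of the root deleted. Since $W$ annihilates constants, $W'$ maps the vector $(\theta_v^*-\theta_o^*)_{v\ne o}$ to the non-root entries of $W\theta^*$. The vector $(\theta_v^*-\theta_o^*)_{v\ne o}$ therefore has mean zero and covariance $(W')^{-1}$. The matrix $W'$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Consequently the variables $z_v=y_v/\sqrt\beta-\theta_o^*$, defined at the root and the leaves, satisfy $\E[z_vz_w]\ge0$.

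At the root or a leaf, a local step moves $\vartheta_v$ a fraction $h\beta/m_v\le1$ of the way to $z_v$. Start the algorithm with every $\vartheta_v$ equal to $z_o$. At all later times, each $\vartheta_v$ is a convex combination of the variables $z_w$, with coefficients independent of the data. By the $L^2$ convergence in Proposition~\ref{prop:stat}, the stationary iterate satisfies $\E[\vartheta_v\vartheta_w]\ge0$ for all $v,w$.

Each $\vartheta_v^S$ is a convex combination of the variables $\vartheta_w$, so keeping just one term gives a lower bound on its second moment. In particular,
\begin{equation}\label{eq:keep}
\E(\vartheta_v^{S_v})^2\ge(1-\omega\eps)^2s_v\quad(v\neq o),\qquad
\E(\vartheta_v^{S_{vb}})^2\ge\omega^2(1-\eps)^2s_{vb}\quad(|v|<\ell,\ b\in[r]).
\end{equation}

\paragraph{Step 2: the leaves.}
A leaf $v$ belongs only to $S_v$, so $W_{vv}\le a_{S_v}m_v\,\eps=\eps^{\ell+1}$. Hence
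\[
\E(\theta_v^*-\theta_o^*)^2=\big((W')^{-1}\big)_{vv}\ge1/W_{vv}\ge\eps^{-\ell-1}.
\]
The predictor $y_v/\sqrt\beta$ is linear and unbiased, so $\E(\hat\theta_v-\theta_v^*)^2\le1/\beta$ by Proposition~\ref{prop:blup}. Conditioning on the data and applying Jensen's inequality gives $s_v\ge\E(\hat\theta_v-\theta_o^*)^2$. It follows that
\begin{equation}\label{eq:leaf}
\liminf_{\beta\to\infty}\sigma_\ell\ge\eps^{-\ell-1}.
\end{equation}

\paragraph{Step 3: the interior.}
Let $1\le|v|=j<\ell$. Local steps do not move this client, and $p_S$ is proportional to $a_S$. Stationarity of $s_v$ therefore means
\[
\sum_{S\ni v}a_S\big(\E(\vartheta_v^S)^2-s_v\big)=0 .
\]
The clusters other than $S_v$ that contain $v$ have total penalty at most $r\eps^{2j+2}/(1-\eps^2)$. Apply \eqref{eq:keep} to $S_v$ and to the $r$ clusters $S_{vb}$, and use $\E(\vartheta_v^S)^2\ge0$ for the rest. This gives
\[
\Big(2\omega\eps^{2j+1}+\frac{r\eps^{2j+2}}{1-\eps^2}\Big)s_v\ge r\eps^{2j+2}\omega^2(1-\eps)^2\sigma_{j+1}.
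\]
Thus $\sigma_j\ge\eps g_\eps\sigma_{j+1}$, where
\[
g_\eps=\frac{r\omega^2(1-\eps)^2}{2\omega+r\eps/(1-\eps^2)}\longrightarrow g\qquad\text{as }\eps\to0 .
\]
Together with \eqref{eq:leaf}, this yields
\begin{equation}\label{eq:level1}
\liminf_{\beta\to\infty}\sigma_1\ge\eps^{-2}g_\eps^{\ell-1}.
\end{equation}

\paragraph{Step 4: the root.}
Let $\Delta=\vartheta_o-z_o=\theta_o-y_o/\sqrt\beta$. A local step multiplies $\Delta$ by $1-h\beta$. By stationarity,
\[
p\,(2h\beta-h^2\beta^2)\,\E\Delta^2=\sum_{S\ni o}p_S\big(\E(\vartheta_o^S-z_o)^2-\E\Delta^2\big).
\]
Divide by $\eta=ph$, and among the terms $\E(\vartheta_o^S-z_o)^2$ keep only those of the $r$ clusters $S_b$, $b\in[r]$. By \eqref{eq:keep}, the identity $\E z_o^2=1/\beta$, and the triangle inequality in $L^2$,
\[
\Big(2\beta+\frac1\omega\sum_{S\ni o}a_S\Big)\E\Delta^2\ge\frac{r\eps^2}{\omega}\Big(\omega(1-\eps)\sqrt{\sigma_1}-\beta^{-1/2}\Big)_+^2 .
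\]
Now \eqref{eq:level1} gives $\liminf_{\beta\to\infty}\beta\,\E\Delta^2\ge g(1-\eps)^2g_\eps^{\ell-1}$.

Let $R_o=(H^{-1})_{oo}$, which is the optimal risk of the root because $m_o=1$. Then $1/(\beta+W_{oo})\le R_o\le1/\beta$. Proposition~\ref{prop:blup} gives $\E(\hat\theta_o-y_o/\sqrt\beta)^2=1/\beta-R_o\le W_{oo}/\beta^2$. Since $\theta_o-\hat\theta_o$ has mean zero given the data, we get $\E(\theta_o-\hat\theta_o)^2\ge\E\Delta^2-W_{oo}/\beta^2$. Finally, $\rho_o=1+\E(\theta_o-\hat\theta_o)^2/R_o$, so
\begin{equation}\label{eq:final}
\liminf_{\beta\to\infty}\rho_o\ge1+g(1-\eps)^2g_\eps^{\ell-1}.
\end{equation}
Letting $\eps\to0$ proves \eqref{eq:lb}. \qed

\subsection{Proof of Corollary~\ref{cor:equal}}\label{app:equal}

Choose an integer $M\ge2$ such that $g_\eps>1$ for $\eps=1/M$. In the instance above, replace each word $v$ by a block of $m_v=M^{|v|}$ clients of unit weight, each with design $X_v/\sqrt{m_v}$. Replace each cluster by the union of its blocks, keeping its penalty.

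The vectors that are constant on blocks form an invariant subspace for the symmetric matrices $D$ and $P_S$. In the orthonormal basis of normalized block indicators, the restrictions of these matrices are the matrices $D$ and $P_S$ of the weighted instance. By Proposition~\ref{prop:stat}, the same is true of $H^{-1}$ and $C$. The root block is a single client, so its ratio still satisfies \eqref{eq:final}.

The new instance has at most $2(rM)^\ell$ clients. Taking the largest $\ell$ with $2(rM)^\ell\le n$ and padding as before proves the claim with $c=\log g_\eps/\log(rM)$. The values $n<2rM$ are covered by decreasing $c'$, since every ratio is at least one. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

By \eqref{eq:TV} and Proposition~\ref{prop:overlap},
\[
V\preceq\eta(\omega r\Pi+hD)\preceq\eta\nu H,\qquad \nu=\max\{\omega r/q,\ h\}.
\]
Since $(\id-\cT)(I)\succeq\eta H$, we have $C\preceq\nu I$. In the notation of Appendix~\ref{app:stat}, write
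\[
\tilde u^{t+1}=(I-\eta H)\tilde u^t-\zeta_t,\qquad \zeta_t=(B_t-\eta H)\tilde u^t+v_t .
\]
Given the data, the $\zeta_t$ are martingale differences. The two summands of $\zeta_t$ are uncorrelated, because $\tilde u^t$ has mean zero given the data and $(A_t,U_t)$. Using $\E(B-\eta H)^2\preceq\E B^2\preceq\eta H$, we obtain
\[
\E[\zeta_t\zeta_t^T]=\E[(B-\eta H)C(B-\eta H)]+V\preceq2\eta\nu H .
\]

Unrolling the recursion gives $\sum_{t=1}^T\tilde u^t=-\sum_{s<T}k_s(H)\zeta_s$, where
\[
k_s(\lambda)=\sum_{t=\max\{1,s+1\}}^T(1-\eta\lambda)^{t-1-s}.
\]
Every eigenvalue $\lambda$ of $H$ satisfies $0<\eta\lambda\le1$. Thus $0\le k_s(\lambda)\le1/(\eta\lambda)$ and $\sum_sk_s(\lambda)=T/(\eta\lambda)$, so that $\sum_sk_s(\lambda)^2\le T/(\eta\lambda)^2$. The second moment of $T^{-1}\sum_{t=1}^T\tilde u^t$ is therefore at most
\[
\frac{2\eta\nu}{T^2}\sum_sk_s(H)\,H\,k_s(H)\preceq\frac{2\nu}{\eta T}H^{-1}
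=2\max\Big\{\frac rR,\frac1{pT}\Big\}H^{-1}.
\]
Adding the uncorrelated error $e$ proves the bound. If $[n]\in\cS$, then $\Pi=P_{[n]}$ and $Q\succeq a_{[n]}\Pi$. Hence $q\ge a_{[n]}$ and $R\ge p_{[n]}T$. \qed

\subsection{Proof of Theorem~\ref{thm:async}}\label{app:async}

We first verify Assumption~\ref{ass}. The covariance $\Sigma$ of $\theta^*$ is block diagonal over the clusters. Its $j$-th block is $(\gamma_j^{-1}I+\lambda^{-1}\mathbf 1\mathbf 1^T)\otimes I_d$, whose inverse is $(1-\alpha_j)\gamma_jP_j+\alpha_j\gamma_jI$. With $G=\mathbf 1_n\otimes I_d$, it follows that
\[
\theta^TQ\theta=\min_{w\in\R^d}(\theta-Gw)^T\Sigma^{-1}(\theta-Gw).
\]
So $\Sigma^{1/2}Q\Sigma^{1/2}$ is an orthogonal projection, which gives $Q\Sigma Q=Q$. The kernel of $Q$ is the range of $G$, which contains $\E\theta^*$. Since $G^TDG=\sum_iX_i^TX_i\succ0$, we also have $H\succ0$.

Put $c=\eta\cL\le1$. We have $\|\Psi_0\|\le\max_j\alpha_j\gamma_j$, and $\Psi_1,\dots,\Psi_k$ act on disjoint clusters. The definition of $\cL$ therefore gives $A\preceq cI$ and $UD\preceq cI$. In each iteration $A$ and $U$ act on disjoint sets of clients, so $B\preceq cI$. Directly from the description of the algorithm, $\E A=\eta Q$, $\E U=\eta I$ and $UD=DU$. Thus \eqref{eq:cond} holds.

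For $i\in\cI_j$ we have $(\Psi_0\theta)_i=\alpha_j\gamma_j(\theta_i-\bar\theta)$, where $\bar\theta$ is the minimizing $w$ in the definition of $\Psi_0$. Hence $P_j\Psi_0=\alpha_j\gamma_jP_j$. This product is symmetric, so $\Psi_0,P_1,\dots,P_k$ commute, and every value of $A$ commutes with $Q$. Therefore
\[
\E[AQ^+A]\preceq c\,Q^+\E A\preceq c\eta I,\qquad \E[UDU]\preceq c\,\E U=c\eta I .
\]
Since $c\le1$,
\[
V\preceq2c\eta I-\E[BH^{-1}B]\preceq2c\eta I-c\,\E[BH^{-1}B]=(\id-\cT)(cH^{-1}).
\]
Proposition~\ref{prop:stat} now gives $C\preceq cH^{-1}$, and Proposition~\ref{prop:blup} identifies $H^{-1}$ as the second moment of $\hat\theta-\theta^*$. \qed

\end{document}
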